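# Finitely Many Quantile Curves: A Short Proof of Drift-Ratio Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-rank drift-ratio (FRDR) models distinguish cause from effect by the rank of a field computed from conditional quantiles. Their identifiability theorem states that, for a fixed forward mechanism, any bound on the reverse rank confines the cause density locally to finite-parameter families. We give a short, self-contained proof. If the reverse rank is at most $L$, then $L+1$ reverse quantile curves and their drift ratios solve one explicit first-order system of ordinary differential equations. Bayes' rule recovers the cause density from one of these curves. The proof has no induction and no case distinction, and its smoothness requirements do not depend on $L$.

## 1 Introduction

A bivariate causal model is identifiable when distributions that fit it in the direction $X\to Y$ fail to fit it in the direction $Y\to X$. A standard way to establish this is to fix the law of $Y$ given $X$ and show that a reverse model forces $\log p_X$ into a finite-dimensional family (Hoyer et al., 2008).

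Anonymous (2026), henceforth QG, proves such a result for the *drift ratio* $Q_x/Q_u$ of a conditional quantile surface $Q(x,u)$. This field has rank at most two in additive, location–scale, post-nonlinear, and post-nonlinear heteroscedastic noise models. Theorem 1 of QG shows that the reverse drift ratio generically violates any fixed rank bound $L$, whatever basis is allowed.

The proof in QG works at one value of $Y$ and differentiates the reverse drift ratio up to $L$ times. It tracks these derivatives through two recursions and finds their leading terms by induction. It then closes a differential system separately for linear dependences of order one, two, and at least three.

**Contributions.** We prove the same theorem by differentiating once at each of $L+1$ values of $Y$, with the quantile level as the independent variable. Two elementary identities, (4) and (5) below, then form a closed system. The proof gives a single explicit exceptional family and needs only a $C^1$ reverse quantile surface. It appears in full in Section 4. The appendices contain two complements that the proof does not use.

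## 2 Related work

The theorem is due to QG, whose proof is the only earlier one we know. QG attributes the drift ratio and the nondegeneracy condition to Kamimura & Pham (2026). Chen et al. (2026) bound the dimension of the exceptional set for a different field, the quantile partial effect, when the basis is known.

**Ingredients from earlier work.** Identity (4) is the continuity equation, which Xi et al. (2025) and Chen et al. (2026) use for causal discovery. It is Eq. (12) of QG in quantile coordinates. Two observations also come from QG: nondegeneracy prevents the reverse drift ratio from vanishing on an interval, and a finite-dimensional row space contains the derivatives of its rows. We prove all three facts where they are needed.

Evaluating a finite-rank identity at finitely many points to obtain differential equations is a classical device. It is used for Levi-Civita's functional equation (Aczél, 1966) and is related to generalized separation of variables (Galaktionov & Svirshchevskii, 2007). Our step is to apply it to the forward score $\partial_y\log p(y\mid x)$ along the reverse quantile curves.

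## 3 Models

### 3.1 Notation and regularity

We denote values of $Y$ by $z$ and partial derivatives by subscripts. Put

$$\kappa(x,z)=\log p_{Y|X=x}(z),\qquad \eta=\log p_X,\qquad \nu=\log p_Y .$$

The forward mechanism is fixed, and $\kappa$ is finite and smooth on a fixed open set $D\subset\mathbb R^2$. By Bayes' rule, the density of $X$ given $Y=z$ is

$$h(x,z)=\exp\{\eta(x)+\kappa(x,z)-\nu(z)\}.$$

Let $Q^{\leftarrow}(z,u)$ be its $u$-quantile, and let $R^{\leftarrow}=Q^{\leftarrow}_z/Q^{\leftarrow}_u$. Both are considered on a rectangle $I\times J_0$, where $I$ and $J_0\subset(0,1)$ are compact intervals of positive length.

**Assumption 1.** *The surface $Q^{\leftarrow}$ is $C^1$ on $I\times J_0$, with $Q^{\leftarrow}_u>0$. The points $(Q^{\leftarrow}(z,u),z)$ lie in $D$. On the corresponding ranges, both marginal densities are positive, $\eta$ is continuous, and $\nu$ is $C^1$.*

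These conditions follow from Assumption 1 and Appendix C.1 of QG, for every $L\ge1$.

### 3.2 Finite-rank drift-ratio models

The *rows* of a field $F(z,u)$ are the functions $F(z,\cdot)$, and its *rank* is the dimension of their span. The FRDR class $\mathcal M_K^R$ consists of the quantile surfaces whose drift ratio has rank at most $K$. A reverse model in $\mathcal M_L^R$ thus exists exactly when $\operatorname{rank}R^{\leftarrow}\le L$.

### 3.3 The exceptional family

Given constants $z_i$, $b_i$, and $A_{ij}$, with $0\le i,j\le L$, consider the autonomous system

$$r_i'=b_i-\kappa_z(q_i,z_i),\qquad
q_i'=\frac{\sum_{j=0}^{L}A_{ij}\,\kappa_z(q_j,z_j)-\kappa_{zz}(q_i,z_i)}{r_i\,\kappa_{xz}(q_i,z_i)} \tag{1}$$

for functions $q_i(u)$ and $r_i(u)$. Its state space is the open set where every $(q_i,z_i)$ lies in $D$, the denominators are nonzero, and the expression for $q_0'$ is positive. By the Picard–Lindelöf theorem, each initial state at $u=0$ determines a unique maximal solution. Since $q_0$ is strictly increasing, one further constant $c$ determines a function $\eta_\theta$ on an open interval through

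$$\eta_\theta(q_0(u))=c-\kappa(q_0(u),z_0)-\log q_0'(u). \tag{2}$$

Here $\theta$ collects the constants and the initial state, which are $d=L^2+6L+6$ real numbers in all. The family $\mathcal F_L=\{\eta_\theta\}$ depends only on $\kappa$ and $L$.

**Genericity.** Call $p_X$ *exceptional* if $\log p_X$ agrees with a member of $\mathcal F_L$ on some nonempty open interval. As in QG, "generically" means outside such a locally finite-parameter set of cause densities.

## 4 Identifiability of FRDR

The following statement is Theorem 1 of QG under weaker regularity, with its finite union of families replaced by the single family $\mathcal F_L$.

**Theorem 1.** *Let $K,L\ge1$ be arbitrary integers. Fix a positive smooth forward conditional density with quantile surface in $\mathcal M_K^R$, and let Assumption 1 hold. Suppose there is an interior point $z_0$ of $I$ such that $u\mapsto\kappa_{xz}(Q^{\leftarrow}(z_0,u),z_0)$ does not vanish identically on $J_0$. If $\operatorname{rank}R^{\leftarrow}\le L$, then $\log p_X$ agrees with a member of the finite-parameter family $\mathcal F_L$ on an open subinterval of $Q^{\leftarrow}(z_0,J_0)$. Hence $\operatorname{rank}R^{\leftarrow}\ge L+1$ generically.*

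*Proof.* Write $Q=Q^{\leftarrow}$ and $R=R^{\leftarrow}$, and set

$$G(z,u)=\kappa_z(Q(z,u),z).$$

**Derive two identities.** For a fixed $u_*\in J_0$, the definition of a quantile gives

$$\int_{Q(z,u_*)}^{Q(z,u)}h(x,z)\,dx=u-u_* .$$

Differentiating in $u$ yields

$$h(Q,z)\,Q_u=1, \tag{3}$$

so $h(Q,z)\,Q_z=R$. Since $h_z=(\kappa_z-\nu')h$ is continuous, we may also differentiate the integral in $z$:

$$R(z,u)-R(z,u_*)+\int_{Q(z,u_*)}^{Q(z,u)}\{\kappa_z(x,z)-\nu'(z)\}\,h(x,z)\,dx=0.$$

Thus $R$ is differentiable in $u$, and (3) gives

$$R_u=\nu'(z)-G. \tag{4}$$

The chain rule and $Q_z=RQ_u$ give

$$G_z=\kappa_{zz}(Q,z)+\kappa_{xz}(Q,z)\,R\,Q_u. \tag{5}$$

**Choose a rectangle.** By hypothesis and continuity, $\kappa_{xz}(Q(z_0,u),z_0)\ne0$ on an open subinterval of $J_0$. On that interval, at $z=z_0$, (4) gives

$$R_{uu}=-G_u=-\kappa_{xz}(Q,z_0)\,Q_u\ne0,$$

so $R(z_0,\cdot)$ is nonzero at some point of it. Hence $\kappa_{xz}(Q,z)\,R$ is nowhere zero on some open rectangle $Z\times U\subset I\times J_0$ with $z_0\in Z$. We restrict all fields to this rectangle.

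**Choose spanning rows.** Restriction and differentiation in $u$ are linear, so $R_u$ has rank at most $L$. By (4), each row of $G$ differs from a row of $-R_u$ by a constant. The rows of $G$ therefore span a space $V$ of dimension at most $L+1$. The row $G(z_0,\cdot)$ is nonzero because $G_u\neq0$. We can thus choose $z_1,\dots,z_L\in Z$, with repetitions allowed, such that $G(z_0,\cdot),\dots,G(z_L,\cdot)$ span $V$.

The space $V$ is closed under pointwise limits. Indeed, point evaluations span its dual, so there are points $u_k\in U$ and a basis $e_k$ of $V$ with $f=\sum_k f(u_k)e_k$ for all $f\in V$, and this identity passes to pointwise limits. Each $G_z(z_i,\cdot)$ is a pointwise limit of difference quotients in $V$. Hence there are constants $A_{ij}$ with

$$G_z(z_i,\cdot)=\sum_{j=0}^{L}A_{ij}\,G(z_j,\cdot),\qquad 0\le i\le L. \tag{6}$$

**Read off the system.** Put $q_i=Q(z_i,\cdot)$, $r_i=R(z_i,\cdot)$, and $b_i=\nu'(z_i)$. At $z=z_i$, identity (4) is the first equation of (1). Substituting (6) into (5) and dividing by $r_i\,\kappa_{xz}(q_i,z_i)\ne0$ gives the second. Also $q_0'=Q_u(z_0,\cdot)>0$. Finally, the logarithm of (3) at $z=z_0$ is

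$$\eta(q_0(u))=\nu(z_0)-\kappa(q_0(u),z_0)-\log q_0'(u),$$

which is (2) with $c=\nu(z_0)$. The system is autonomous, so we may translate $u$ and take the state at any point of $U$ as the initial state. By uniqueness, $\eta$ agrees with the resulting $\eta_\theta\in\mathcal F_L$ on the open interval $q_0(U)$. $\square$

**Remark 1 (Strength of the statement).** As in QG, the forward rank $K$ plays no role in the reverse bound. The interval is selected by the same condition as in QG, namely $\kappa_{xz}R\ne0$ at $z_0$. The proof in QG uses $L+1$ derivatives in $z$ of the reverse conditional distribution. Here Assumption 1 and $\kappa\in C^3$ suffice for every $L$.

**Remark 2 (An exceptional density).** Let $Y=X+\varepsilon$, where $X$ and $\varepsilon$ are independent standard Gaussians with density $\varphi$ and distribution function $\Phi$. Then

$$\kappa_z=x-z,\qquad Q^{\leftarrow}=\frac z2+\frac{\Phi^{-1}(u)}{\sqrt2},\qquad R^{\leftarrow}=\frac{\varphi(\Phi^{-1}(u))}{\sqrt2}.$$

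The reverse rank is one. The curves at $(z_0,z_1)=(0,1)$ solve (1) with $b_i=-z_i/2$ and $(A_{i0},A_{i1})=(-1,1)$. Thus $\mathcal F_1$ contains the familiar nonidentifiable linear Gaussian case.

## 5 Limitations and conclusion

**Limitations.** Like the original result, Theorem 1 is local and gives only a necessary condition for a reverse model. The number of parameters in $\mathcal F_L$ is quadratic in $L$. The theorem in QG states no count, but its proof yields at most $4L+3$. Appendix A recovers that count under QG's smoothness conditions.

**Conclusion.** A reverse rank bound turns the continuity equation and the chain rule into a closed first-order system for finitely many quantile curves. Basis-free generic identifiability of FRDR models then follows from uniqueness for ordinary differential equations.

## References

J. Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

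Anonymous. Quantile geometry: Finite-rank drift ratios for causal discovery. Under review at ICLR 2027, 2026.

Yikang Chen, Xingzhe Sun, and Dehui Du. Causal discovery via quantile partial effect. In *International Conference on Learning Representations*, 2026. arXiv:2509.12981.

V. A. Galaktionov and S. R. Svirshchevskii. *Exact Solutions and Invariant Subspaces of Nonlinear Partial Differential Equations in Mechanics and Physics*. Chapman & Hall/CRC, 2007.

Patrik O. Hoyer, Dominik Janzing, Joris Mooij, Jonas Peters, and Bernhard Schölkopf. Nonlinear causal discovery with additive noise models. In *Advances in Neural Information Processing Systems 21*, pp. 689–696, 2008.

Ryo Kamimura and Thong Pham. Causal discovery via transformed low-rank quantile surfaces. arXiv:2609.16931, 2026. Cited as described in Anonymous (2026).

Johnny Xi, Hugh Dance, Peter Orbanz, and Benjamin Bloem-Reddy. Distinguishing cause from effect with causal velocity models. In *International Conference on Machine Learning*, PMLR 267, pp. 68166–68189, 2025.

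## A A linear parameter count

QG uses successive derivatives at $z_0$ where we use distinct rows. Making that choice in quantile coordinates recovers its count, again without separate cases.

**Proposition 1.** *In the setting of Theorem 1, suppose also that $\nu$ and the maps $z\mapsto H(x,z)=P(X\le x\mid Y=z)$ are $C^{L+1}$. If $\operatorname{rank}R^{\leftarrow}\le L$, then on some open interval $\eta$ belongs to one of $L$ families determined by ordinary differential equations. The $m$th family has $4m+3$ parameters.*

*Proof.* Keep the notation of Section 4. By Theorem 1, $\eta$ is smooth on $q_0(U)$. Fix $x_*\in q_0(U)$. Then $H(x,z)=H(x_*,z)+\int_{x_*}^xh(s,z)\,ds$ is $C^{L+1}$ near $(x_*,z_0)$. By the implicit function theorem, $Q$ is $C^{L+1}$ after shrinking $Z\times U$. For $0\le j\le L$, put

$$\tilde q_j=\partial_z^jQ(z_0,\cdot),\qquad \tilde r_j=\partial_z^jR(z_0,\cdot),\qquad s_j=\partial_z^j(\nu'-G)(z_0,\cdot).$$

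By the chain rule, $s_j$ is a smooth function, determined by $\kappa$, of $\tilde q_0,\dots,\tilde q_j$, $z_0$, and $\nu^{(j+1)}(z_0)$. For $j\ge1$, it is affine in $\tilde q_j$ with slope $-\kappa_{xz}(\tilde q_0,z_0)\ne0$.

By (4) and repeated use of closure under pointwise limits, $s_0,\dots,s_L$ lie in the row space of $R_u$, whose dimension is at most $L$. Since $s_0\ne0$, there are $m\in\{1,\dots,L\}$ and constants $a_j$ with $s_m=\sum_{j<m}a_js_j$. This relation gives $\tilde q_m$ as a smooth function of $\tilde q_0,\dots,\tilde q_{m-1}$.

Differentiating (4) and $Q_u=Q_z/R$ in $z$ gives

$$\tilde r_j'=s_j,\qquad \tilde q_j'=\partial_z^j(Q_z/R)(z_0,\cdot),\qquad 0\le j<m.$$

The last expression is a polynomial in $\tilde q_1,\dots,\tilde q_{j+1}$, $\tilde r_1,\dots,\tilde r_j$, and $1/\tilde r_0$. Eliminating $\tilde q_m$ therefore leaves a smooth autonomous system in $2m$ unknowns, and (2) recovers $\eta$ from $\tilde q_0$. The parameters are $z_0$, the $m$ constants $a_j$, the $m+2$ values $\nu(z_0),\dots,\nu^{(m+1)}(z_0)$, and $2m$ initial values. $\square$

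## B Size of the exceptional set

The exceptional set is also small in a measure-theoretic sense.

**Proposition 2.** *Let $p$ be a density, let $N=d+1$, and for $t\in\mathbb R^N$ let*

$$p_t(x)\propto p(x)\exp\Big\{\sum_{k=1}^N t_k(\arctan x)^k\Big\}.$$

*Then $p_t$ is nonexceptional for Lebesgue-almost every $t$.*

*Proof.* Fix distinct rationals $x_0,\dots,x_N$ at which $p>0$, and write $Ef=(f(x_k)-f(x_0))_{k=1}^N$. Solutions of (1) depend smoothly on $\theta$, and $q_0'>0$. Hence $\theta\mapsto E\eta_\theta$ is smooth on the open subset of $\mathbb R^d$ where it is defined. Its image is a null set because $d<N$.

The affine map $t\mapsto E\log p_t$ is invertible, since a polynomial of degree at most $N$ that takes the same value at $N+1$ points is constant. So the set of $t$ for which $\log p_t$ matches some $\eta_\theta$ at $x_0,\dots,x_N$ is null. Every exceptional $p_t$ gives such a match at one of countably many rational tuples. $\square$
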